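# Curve Forecasting with Little or No Regularization: Exact Risk and a Consistency Criterion for Gaussian Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what a functional autoregression estimates when its regularization is weak or absent. We study Gaussian processes whose lag-one canonical correlations are bounded away from one. The autoregression operator need not be compact or commute with the covariance.

If the effective number of parameters is at most a fixed fraction, smaller than one, of the sample size, we compute the forecast risk up to an error of order $n^{-1/2}$. The estimator behaves as if the series had first been passed through a scalar filter, which solves an explicit fixed-point equation. The resulting bias can persist in the limit.

For every covariance spectrum and every vanishing sequence of penalties, including zero, we give necessary and sufficient conditions for mean-square consistency of the full-rank estimator and of its forecast. Unregularized predictive factors turn out to be consistent for some processes. For a compact operator and eigenvalues proportional to $j^{-a}$, the unregularized full-rank forecast has asymptotically $a$ times the optimal mean squared error.

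KEY WORDS: Functional data analysis; Predictive factor; Ridge regression; Benign overfitting; Least squares bias; Large vector autoregression

# 1 Introduction

The standard model for a time series of curves is the Hilbertian autoregression of Bosq (2000),

$$f_{t+1}=\rho f_t+\varepsilon_{t+1}. \tag{1}$$

Kargin and Onatski (2008) proposed to forecast it by predictive factors. Their estimator is a rank-$k$ truncation of $\hat F(\hat\Gamma+\alpha I)^{-1}$, where $\hat\Gamma$ and $\hat F$ are the empirical covariance and cross-covariance operators. They prove consistency when $\rho$ is Hilbert–Schmidt, $\alpha\sim n^{-1/6}$ and $k$ grows fast enough. They assert, without proof, that the method fails at $\alpha=0$. Their population theory covers non-compact operators, but their estimation theory does not.

Two questions remain. What does the estimator converge to when $\alpha$ is small or zero? And exactly when is regularization needed?

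The answers depend on a feature that ordinary regression lacks. The many low-variance components of the curves act on the leading ones like an extra penalty. If these small components are serially correlated, they also reweight the observations, as generalized least squares would. Such reweighting creates no bias when the errors are independent of the regressors. In an autoregression each error is part of the next regressor, and the reweighting changes the limit of the estimator.

All our results concern Gaussian processes whose spectral density is comparable to the covariance and whose canonical correlations decay geometrically. For model (1) it suffices that the lag-one canonical correlations are bounded away from one.

Theorem 1 identifies the operator around which the full-rank estimator concentrates. It also gives the error covariance of the forecast, both on the observed path and on an independent one. It requires an effective number of parameters at most $(1-\delta)n$. Its bounds do not depend on the dimension, so it also covers least squares in large vector autoregressions.

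Theorem 2 is the consistency criterion for model (1), with no restriction on the spectrum. Two conditions appear. The first is familiar from regression. The second says that the small components are serially uncorrelated on average. The estimator is consistent exactly when both hold. The same is true of the forecast, except that the second condition is unnecessary when $\rho$ is a multiple of the identity.

Theorem 3 extends the risk formula to rank-$k$ predictive factors at $\alpha=0$. Theorem 4 evaluates it for polynomially decaying eigenvalues and operators that are compact perturbations of a multiple of the identity.

We now turn to related work. Rates for regularized functional autoregression were obtained by Caponera and Panaretos (2022) and Mas and Roche (2026); see also Zhao (2026). Mas and Roche prove minimax bounds for ridge estimation of Hilbert–Schmidt operators. These results concern penalties large enough to make overfitting negligible. The unregularized estimator is known in applied dynamics as exact dynamic mode decomposition (Tu et al., 2014).

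For independent observations, Bartlett et al. (2020) characterized benign overfitting, and Cheng and Montanari (2024) gave dimension-free risk formulas. The quantities $\mu$ and $\nu$ below come from this literature. The inflation factor $a$ for eigenvalues $j^{-a}$ appears in Mallinar et al. (2022). Nakakita and Imaizumi (2022) and Atanasov et al. (2024) allow dependent regressors, but take the errors to be independent of them. Carriero et al. (2026) study benign overfitting in macroeconomic factor models. Nagel (2025) observes that interpolation with persistent predictors produces a momentum-like forecast.

That filtering can destroy the orthogonality of errors and predetermined regressors is classical (Hayashi and Sims, 1983). Nicholls and Pope (1988) give the first-order bias of a vector autoregression. Mikusheva and Sølvsten (2025) show that feedback can make least squares inconsistent when there are many regressors. To our knowledge, neither the risk formula nor the consistency criterion was known for an autoregression.

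Our proof uses Gaussian resolvent calculus (Pastur and Shcherbina, 2011), and our fixed-point equation is a matrix Dyson equation (Ajanki et al., 2019). Lemma 4 supplies the additional step that handles feedback.

Section 2 states the main results, Section 3 works out examples, and Section 4 concludes. Proofs are in the Appendix.

# 2 The risk analysis

Let $H$ be a real separable Hilbert space, and write $(x\otimes y)v=\langle y,v\rangle x$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. A prime denotes the adjoint, and $\int$ denotes the average over $\omega\in[-\pi,\pi]$.

For a centered stationary process put
$$\Gamma_h=Ef_{t+h}\otimes f_t,\qquad \Gamma=\Gamma_0,\qquad S(\omega)=\sum_{h\in\mathbb Z}\Gamma_he^{-ih\omega}.$$
We take $\Gamma$ to be injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and eigenvectors $e_j$. As in Kargin and Onatski (2008), $\|A\|_{\Gamma,2}^2=\operatorname{tr}(A\Gamma A')$.

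**Assumption 1** *The process is centered, stationary and Gaussian. For some $\kappa\ge1$ and $0<r<1$, we have $\kappa^{-1}\Gamma\le S(\omega)\le\kappa\Gamma$ and $\Gamma_h=\Gamma^{1/2}K_h\Gamma^{1/2}$ with $\|K_h\|\le\kappa r^{|h|}$.*

**Assumption 2** *The process is centered, stationary and Gaussian. It satisfies (1) with $\rho$ bounded and $\varepsilon_{t+1}$ independent of $(f_s)_{s\le t}$. For some $0<r<1$, $\rho\Gamma\rho'\le r^2\Gamma$.*

The last condition says that no linear functional of $f_{t+1}$ can be predicted with $R^2$ above $r^2$. It gives $\rho\Gamma^{1/2}=\Gamma^{1/2}K$ with $\|K\|\le r$. The noise covariance is then $C_\varepsilon=\Gamma^{1/2}(I-KK')\Gamma^{1/2}$, and
$$S(\omega)=\Gamma^{1/2}(I-e^{-i\omega}K)^{-1}(I-KK')(I-e^{i\omega}K')^{-1}\Gamma^{1/2}.$$
Hence Assumption 2 implies Assumption 1 with $\kappa=(1+r)/(1-r)$.

**Definition 1** *Given $f_0,\dots,f_n$ and $\alpha\ge0$, let*
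$$\hat\Gamma=\frac1n\sum_{t=0}^{n-1}f_t\otimes f_t,\qquad \hat F=\frac1n\sum_{t=0}^{n-1}f_{t+1}\otimes f_t,\qquad \hat\rho=\hat F(\hat\Gamma+\alpha I)^{-1},$$
*with the Moore–Penrose inverse at $\alpha=0$. The estimator with $k$ **predictive factors** is $\hat\rho_k=\hat\Pi_k\hat\rho$, where $\hat\Pi_k$ projects on the $k$ leading eigenvectors of $\hat F(\hat\Gamma+\alpha I)^{-1}\hat F'$.*

Kargin and Onatski include the last curve in $\hat\Gamma$. Up to a factor $(n+1)/n$, this amounts to adding one more pair and replacing its response by zero. In the setting of Theorem 1, replacing one response by zero changes the estimator by $O(n^{-1/2})$ in $\|\cdot\|_{\Gamma,2}$ (see Section 5.1). At $\alpha=0$ in infinite dimension, however, their convention forces the forecast to be zero. We therefore use the least squares convention.

**Definition 2** *Let $\mu\ge0$ be the largest solution of $\mu=\alpha+\frac\mu n\sum_j\frac{\lambda_j}{\lambda_j+\mu}$. Put*
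$$p_j=\frac{\lambda_j}{\lambda_j+\mu},\qquad \eta=1-\frac1n\sum_jp_j,\qquad \nu=\frac1n\sum_jp_j^2 .$$

Here $\mu$ is the effective penalty and $n\nu$ is the effective number of parameters. Note that $0\le\eta\le1$, $\eta\mu=\alpha$, and
$$1-\nu=\eta+\frac1n\sum_jp_j(1-p_j). \tag{2}$$
The case $\mu=0$ occurs only when $\alpha=0$ and $\dim H\le n$.

Serial dependence enters through a positive, continuous, even function $g$ that solves
$$g(\omega)=\eta+\frac1n\operatorname{tr}\big[S(\omega)R\big],\qquad R=\Big(\mu I+\int S/g\Big)^{-1}. \tag{3}$$
For white noise, $g=1$.

**Definition 3** *The **implicit filter** is the whitening filter of $g$,*
$$\varphi(z)=\sum_{h\ge0}\varphi_hz^h=\exp\Big(-\sum_{h\ge1}z^h\int e^{ih\omega}\log g\Big).$$
*The **implicit operator** is $\rho_*=\big(\int e^{i\omega}S/g\big)R$.*

We have $\varphi_0=1$, and $|\varphi(e^{i\omega})|^2$ is proportional to $1/g(\omega)$. Thus $\rho_*$ is a population ridge regression of $d_{t+1}$ on $d_t$, where $d_t=\sum_h\varphi_hf_{t-h}$ is the filtered series.

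**Notation 1** *Let $\Xi(\omega)=(e^{i\omega}I-\rho_*)S(\omega)(e^{-i\omega}I-\rho_*')$ be the spectral density of $f_{t+1}-\rho_*f_t$. For continuous even $\psi$, put*
$$(\mathcal K\psi)(\omega)=\frac{\operatorname{tr}\big[S(\omega)R\,(\int S\psi)\,R\big]}{n\,g(\omega)^2},\qquad \Omega(\psi)=\int\Xi\;\sum_{m\ge0}\mathcal K^m\psi .$$

**Theorem 1** *Let Assumption 1 hold, let $\alpha\ge0$, and suppose that $\nu\le1-\delta$ with $\delta>0$. There are $C$ and $n_0$, depending only on $\kappa,r,\delta$, with the following properties for $n\ge n_0$. Equation (3) has a unique solution, $C^{-1}\le g\le C$, and the series in Notation 1 converges uniformly. For all $u,v\in H$:*

*(a) $E\langle u,(\hat\rho-\rho_*)\Gamma^{1/2}v\rangle^2\le Cn^{-1}\langle u,\Gamma u\rangle\|v\|^2$;*

*(b) $\big|E\langle u,f_{n+1}-\hat\rho f_n\rangle^2-\langle u,\Omega(|\varphi|^2)u\rangle\big|\le Cn^{-1/2}\langle u,\Gamma u\rangle$;*

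*(c) $\big|E\langle u,\tilde f_1-\hat\rho\tilde f_0\rangle^2-\langle u,\Omega(1)u\rangle\big|\le Cn^{-1/2}\langle u,\Gamma u\rangle$, where $\tilde f$ is an independent copy of the process.*

Summing over a basis, the mean squared forecast error is $\operatorname{tr}\Omega(|\varphi|^2)$, up to $Cn^{-1/2}\operatorname{tr}\Gamma$. Under Assumption 2, $E\|\hat\rho-\rho\|_{\Gamma,2}^2$ equals $\operatorname{tr}\Omega(1)-\operatorname{tr}C_\varepsilon$ to the same accuracy.

The term $m=0$ of $\operatorname{tr}\Omega(|\varphi|^2)$ is $E\|d_{t+1}-\rho_*d_t\|^2$, the error of an autoregression fitted to the filtered series. The other terms are the cost of sampling noise.

For the next theorem, fix the process, let $n\to\infty$, and define
$$\tau_{n,h}=\frac1n\sum_jp_j\langle e_j,\rho^he_j\rangle .$$
This is a weighted sum of the lag-$h$ autocorrelations of the principal component scores. Consider the conditions

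$$\text{(A)}\quad \nu_n\to0,\qquad\qquad \text{(B)}\quad \tau_{n,h}\to0\ \text{ for every }h\ge1 .$$

**Theorem 2** *Let $\dim H=\infty$, let Assumption 2 hold, and let $\alpha_n\ge0$ be any deterministic sequence tending to zero. Then:*

*(a) $E\|\hat\rho-\rho\|_{\Gamma,2}^2\to0$ if and only if (A) and (B) hold;*

*(b) $E\|(\hat\rho-\rho)f_n\|^2\to0$ if and only if (A) holds and, in addition, either (B) holds or $\rho$ is a multiple of the identity.*

If $\rho$ is compact, then $\langle e_j,\rho^he_j\rangle\to0$ as $j\to\infty$, and (B) is automatic. So the second obstruction concerns only non-compact operators.

Our third theorem restores the rank truncation.

**Theorem 3** *Let $\dim H=\infty$, let Assumption 1 hold, and let $\alpha=0$. Then $\hat\Pi_k$ projects on the $k$ leading principal components of $f_1,\dots,f_n$. Suppose that $\limsup\nu_n<1$, and that either $k$ is fixed with $\lambda_k>\lambda_{k+1}$, or $k\to\infty$ with $k\le n$. Then*
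$$E\|f_{n+1}-\hat\rho_kf_n\|^2=\sum_{j\le k}\langle e_j,\Omega(|\varphi|^2)e_j\rangle+\sum_{j>k}\lambda_j+o(1).$$
*The same holds on an independent path, with $\Omega(1)$. In particular, under Assumption 2, (A) and (B), unregularized predictive factors are consistent in both senses of Theorem 2 whenever $k\to\infty$.*

# 3 Examples

Assumption 2 is in force throughout this section. Let $s_b(\omega)=(1-b^2)/|1-be^{i\omega}|^2$.

### 3.1 How much regularization is needed

Let $\lambda_j\asymp j^{-a}$ with $a>1$. Then $\sum p_j$ and $\sum p_j^2$ are both of order $\mu^{-1/a}$. So (A) holds exactly when $n^a\mu\to\infty$. In that case $\eta\to1$, and (B) follows from $|\tau_{n,h}|\le1-\eta$. Since $\alpha=\eta\mu$, a vanishing penalty gives a consistent estimator, or a consistent forecast, if and only if
$$n^a\alpha_n\to\infty .$$
This holds whether or not $\rho$ is compact.

Now let $\lambda_j\asymp1/(j\log^2(j+1))$ and $\alpha=0$. If $J$ eigenvalues exceed $\mu$, then $\sum p_j^2\asymp J$, while $n=\sum p_j\asymp J\log J$. So (A) holds. For every compact $\rho$, unregularized predictive factors with $k\to\infty$ are consistent.

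With the same spectrum and $\rho=bI$, $b\ne0$, equation (3) gives $g=s_b$ and $\rho_*=0$. The estimator concentrates around zero in the sense of Theorem 1(a), yet its forecast is consistent.

### 3.2 The cost of omitting regularization

**Theorem 4** *Let Assumption 2 hold and let $\alpha=0$. Suppose that $j^a\lambda_j$ has a finite positive limit for some $a>1$, and that $\rho-bI$ is compact. Then $g\to s_b$ uniformly, and*
$$E\|f_{n+1}-\hat\rho f_n\|^2\to a\,\inf_AE\|d_{t+1}-Ad_t\|^2,\qquad d_t=f_t-bf_{t-1},$$
*where $A$ ranges over Hilbert–Schmidt operators. If $\rho$ is compact, the limit is $a\operatorname{tr}C_\varepsilon$.*

For a compact operator and the eigenvalues of Brownian motion, omitting regularization doubles the mean squared error.

Non-compact operators can also produce spurious dynamics. Take $\rho e_j=0$ for $j\le J$ and $\rho e_j=be_j$ for $j>J$. For large $J$ this process is arbitrarily close to white noise, and its first component is exactly white noise. Nevertheless, for every $J\ge1$, Theorems 1(a) and 4 give
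$$\langle e_1,\hat\rho e_1\rangle\to\frac{\int e^{i\omega}/s_b}{\int1/s_b}=-\frac b{1+b^2}\quad\text{in mean square.}$$
Persistence in components of negligible variance appears as mean reversion in the leading one.

### 3.3 Large vector autoregressions

Let $\dim H=cn$ with $0<c<1$ and let $\alpha=0$, so that $\hat\rho$ is ordinary least squares. Theorem 1 applies with $\mu=0$, $\nu=c$ and $\eta=1-c$. Dividing (3) by $g$ and integrating gives $\int1/g=1$.

If $\rho=bI$, then $g-\eta$ is proportional to $s_b$. Hence $g=\ell\,|1-qe^{i\omega}|^2/|1-be^{i\omega}|^2$, where $|q|<1$ and $\ell q=\eta b$. It follows that $\rho_*=qI$, and the identity $\int1/g=1$ becomes
$$b(1+c)q^2-(1+b^2)q+b(1-c)=0 .$$
For small $c$ this gives $q\approx b(1-c)$, in agreement with the classical bias expansion. For $b=0.9$ and $c=1/2$ it gives $q\approx0.33$.

# 4 Conclusion

Under our assumptions, a weakly regularized autoregression estimates the dynamics of a filtered version of the series, with the filter determined by (3). This yields the forecast risk and an exact criterion for consistency.

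The proofs use Gaussianity and a spectral density comparable to the covariance. The risk formula requires $\nu$ to be bounded away from one, although Theorem 2 does not. Rank truncation has been treated only at $\alpha=0$.

# 5 Appendix

## 5.1 Proof of Theorem 1

In this section, positive constants $c,C$ depend only on $\kappa,r,\delta$. For a random number or operator, $O(x)$ means that its norm is at most $C_qx$ in $L^q$, for each fixed $q$ and all large $n$.

We treat three samples of pairs $(x_t,x_t^+)$ together:

- Sample 0 consists of $(f_t,f_{t+1})$ for $0\le t<n$.
- Sample F adds $(x_n,x_n^+)=(f_n,f_{n+1})$.
- Sample I adds $(x_n,x_n^+)=(\tilde f_0,\tilde f_1)$ instead.

Let $N\in\{n,n+1\}$ be the number of pairs, and let $\iota$ be the last coordinate vector of $\mathbb R^N$. Let $J_h$ be the $N\times N$ matrix whose $(s,t)$ entry is one if $s-t=h$ and both pairs come from the same path, and zero otherwise.

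Put $\Gamma_\mu=\Gamma+\mu I$, $P=\Gamma\Gamma_\mu^{-1}$ and $Q=I-P$. Let $\Lambda_h=\Gamma_\mu^{-1/2}\Gamma_h\Gamma_\mu^{-1/2}$ and $\Lambda(\omega)=\Gamma_\mu^{-1/2}S(\omega)\Gamma_\mu^{-1/2}$. Since $\operatorname{tr}P\le n$,
$$\|\Lambda_h\|\le\kappa r^{|h|},\qquad \|\Lambda_h\|_1\le\kappa nr^{|h|},\qquad \kappa^{-1}P\le\Lambda(\omega)\le\kappa P. \tag{4}$$

Let $Z:\mathbb R^N\to H$ have columns $z_t=n^{-1/2}\Gamma_\mu^{-1/2}x_t$. Its covariance lies between $\kappa^{-1}$ and $\kappa$ times that of independent columns with covariance $P/n$. On $H\oplus\mathbb R^N$ define
$$L=\begin{pmatrix}Q&Z\\Z'&-\eta I\end{pmatrix},\qquad W=L-EL,\qquad G=L^{-1}.$$

**Lemma 1** *$L$ is almost surely invertible, $Z=O(1)$ and $G=O(1)$. Moreover, $G_{11}\ge0\ge G_{22}$.*

**Proof:** Comparison with independent columns, Chevet's inequality and Gaussian concentration (see Vershynin, 2018) give $\Pr(\|Z\|>C+x)\le e^{-cnx^2}$.

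Let $\zeta$ be centered Gaussian with covariance at least $(\kappa n)^{-1}\operatorname{diag}(\pi_j)$. By Markov's inequality for $\exp(-n\|\zeta\|^2/\epsilon^2)$ and Bernoulli's inequality,
$$\Pr(\|\zeta\|\le\epsilon)\le e^n\prod_j\Big(1+\frac{2\pi_j}{\kappa\epsilon^2}\Big)^{-1/2}\le e^n\Big(1+\frac1{\kappa\epsilon^2}\Big)^{-m/2},\qquad m=\sum_j\min(1,2\pi_j).$$

Let $M$ be the restriction of $Z$ or $Z'$ to a fixed subspace of dimension $d\le2n$. Suppose that the last bound applies to $Mv$ for every unit vector $v$, with $m\ge d+cn$. On the event $\|Z\|\le\epsilon^{-c/4}$, use an $\epsilon^{1+c/4}$-net of the unit sphere. For all $\epsilon$ below a constant, this gives
$$\Pr(s_{\min}(M)\le\epsilon)\le\Pr(\|Z\|>\epsilon^{-c/4})+C^n\epsilon^{cn/2}\le2\epsilon^{cn/4}. \tag{5}$$

We apply (5) twice. First, if $\eta<\delta/4$, it applies to $Z$, because
$$m\ge\sum_jp_j(2-p_j)=n(2-2\eta-\nu)\ge n(1+\delta/2).$$
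So $(Z'Z+\eta I)^{-1}=O(1)$ for every value of $\eta$.

Second, let $H_0$ be the span of the $e_j$ with $p_j\ge1-\delta/4$. Its dimension is at most $n\nu/(1-\delta/4)^2\le n(1-\delta/2)$. Inequality (5) applies to $Z'$ on $H_0$ with $m=N$. Since $Q\ge\delta/4$ on $H_0^\perp$ and $Z=O(1)$, we get $(Q+ZZ')^{-1}=O(1)$.

If $L(x,v)=(x_1,v_1)$, then
$$\langle x,Qx\rangle+\eta\|v\|^2=\langle x,x_1\rangle-\langle v,v_1\rangle. \tag{6}$$
Also $\|Z'x\|^2\le2\|v_1\|^2+2\eta\|v\|^2$ and $\|Zv\|^2\le2\|x_1\|^2+2\langle x,Qx\rangle$. Therefore, with $w=(x,v)$,
$$\langle x,(Q+ZZ')x\rangle+\langle v,(Z'Z+\eta I)v\rangle\le3\|w\|\|Lw\|+2\|Lw\|^2 .$$
As $L$ is self-adjoint, it is invertible and $G=O(1)$. The signs of the diagonal blocks follow from (6). QED.

We next express the estimator through $G$. Fix $u$ with $\langle u,\Gamma u\rangle=1$, and put $y_t=\langle u,x_t^+\rangle$. In sample 0, the vector $(x,v)=G(0,y)$ satisfies $Qx=-Zv$ and $(ZZ'+\eta Q)x=Zy$. The second equation is the normal equation for $\hat\rho'u$. When $\mu>0$, the first places $\Gamma_\mu^{-1/2}x$ in the span of the data. Hence
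$$\hat\rho'u=n^{-1/2}\Gamma_\mu^{-1/2}G_{12}y. \tag{7}$$
This also proves the claim after Definition 1 about replacing one response by zero.

In samples F and I, let $G^0$ be the inverse for sample 0 and let $G_{nn}=\langle\iota,G_{22}\iota\rangle$. Block inversion and (7) give
$$G_{nn}^{-1}=-\eta-\langle z_n,G^0_{11}z_n\rangle=O(1),\qquad \langle u,x_n^+-\hat\rho x_n\rangle=\frac{\langle G_{22}\iota,y\rangle}{G_{nn}}. \tag{8}$$

For positive continuous even $g$, put $D_g=\int\Lambda/g$ and $A_g=(Q+D_g)^{-1}$. Equation (3) reads $g=\Psi(g)$, where
$$\Psi(g)=\eta+n^{-1}\operatorname{tr}(\Lambda A_g),\qquad \dot\Psi_gx=n^{-1}\operatorname{tr}\Big[\Lambda A_g\Big(\int\Lambda x/g^2\Big)A_g\Big].$$
The derivative $\dot\Psi_g$ preserves positivity. At a solution, $\mathcal K\psi=g^{-2}\dot\Psi_g(g^2\psi)$ and $\int\psi\,\dot\Psi_gx=\int x\,\mathcal K\psi$.

**Lemma 2** *Fix $M>0$ and allow constants to depend on it. The map $\log g\mapsto\log\Psi(g)$ is Lipschitz with constant $1-c$ in the supremum norm on $\{\|\log g\|_\infty\le M\}$. At a solution in this set, $\|\dot\Psi_g^m\|+\|\mathcal K^m\|\le C(1-c)^m$ and $c\nu\le\mathcal K1\le C\nu$.*

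**Proof:** By (4), the operators $\Lambda(\omega)$, $D_g$ and $P$ are comparable. Thus $cI\le A_g\le CI$ and $c\le\Psi(g)\le C$. Furthermore,
$$\Psi(g)-\dot\Psi_gg=\eta+n^{-1}\operatorname{tr}(\Lambda A_gQA_g)\ge\eta+cn^{-1}\operatorname{tr}(D_gA_gQA_g).$$

If $\mu>0$, let $\sigma_j$ be the eigenvalues of $Q^{-1/2}D_gQ^{-1/2}$. By the min-max principle, $\sigma_j\asymp p_j/(1-p_j)$. Therefore
$$\operatorname{tr}(D_gA_gQA_g)=\sum_j\frac{\sigma_j}{(1+\sigma_j)^2}\asymp\sum_jp_j(1-p_j),\qquad \operatorname{tr}\big[(D_gA_g)^2\big]=\sum_j\frac{\sigma_j^2}{(1+\sigma_j)^2}\asymp n\nu .$$
If $\mu=0$, these traces equal $0$ and $n\nu$.

The second trace gives the bounds on $\mathcal K1$. The first, with (2), gives $\dot\Psi_gg\le(1-c)\Psi(g)$. By positivity, this bounds the derivative of the logarithmic map by $1-c$. At a solution it reads $\dot\Psi_gg\le(1-c)g$, which bounds the powers. QED.

Call a real even function *regular* if its Fourier coefficients satisfy $|\hat g_h|\le Ce^{-c|h|}$, and put $T(g)=\sum_h\hat g_hJ_h$. The spectrum of $T(g)$ lies between the minimum and maximum of $g$.

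A regular $g\ge c$ extends analytically to a fixed strip, with real part bounded below. So $1/g$ and $\log g$ are regular, and the coefficients $\varphi_h$ decay geometrically. Since $\|J_hJ_l-J_{h+l}\|_1\le2|h|$, for regular $v$ we have
$$\|T(g)^{-1}-T(1/g)\|_1+\|T(g)^{-1}T(v)T(g)^{-1}-T(v/g^2)\|_1\le C. \tag{9}$$

Put $\beta=\langle\iota,T(g)^{-1}\iota\rangle$, so that $c\le\beta\le C$. In sample I, $T(g)^{-1}\iota=\beta\iota$. In sample F, $T(g)^{-1}\iota=\beta(\varphi_n,\dots,\varphi_0)+O(e^{-cn})$, because $g\varphi$ is a constant multiple of $1/\bar\varphi$ and contains no positive powers of $e^{i\omega}$. Let $\psi=1$ in sample I and $\psi=|\varphi|^2$ in sample F. In both cases,
$$\langle\iota,T(g)^{-1}T(v)T(g)^{-1}\iota\rangle=\beta^2\int\psi v+O(e^{-cn}). \tag{10}$$

We use three facts about functions of independent standard normal variables $\zeta_i$.

- Integration by parts: $E\zeta_iF=E\partial_iF$.
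- The Poincaré inequality: $\|F-EF\|_{L^q}\le C_q\|\,|\nabla F|\,\|_{L^q}$ (Pisier, 1986).
- The divergence $\Delta=\sum_i(\zeta_iF_i-\partial_iF_i)$ satisfies, for $q\ge2$ (Nualart, 2006, Sections 1.3 and 1.5),
$$E\Delta^2=E\sum_iF_i^2+E\sum_{i,j}\partial_iF_j\,\partial_jF_i,\qquad \|\Delta\|_{L^q}\le C_q\Big\|\Big(\sum_iF_i^2+\sum_{i,j}(\partial_iF_j)^2\Big)^{1/2}\Big\|_{L^q}. \tag{11}$$

To justify applying them to $G$, replace $(Q,\eta)$ by $(Q+\epsilon I,\eta+\epsilon)$. By (6), the inverse is then bounded and smooth. The bound of Lemma 1 is uniform in $\epsilon\le1$, so the inverse and its derivative converge in $L^q$ as $\epsilon\to0$.

In particular, for deterministic trace-class $U$,
$$\operatorname{tr}(GU)-E\operatorname{tr}(GU)=O(n^{-1/2}\|U\|_2). \tag{12}$$
The same holds with $GU_0G$ in place of $G$ if $U_0$ is deterministic and $\|U_0\|\le C$.

**Lemma 3** *Equation (3) has a unique solution $g$. It is regular, and $c\le g\le C$. If $k_h$ are the Fourier coefficients of $1/g$, then, uniformly in $h$,*
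$$n^{-1}\operatorname{tr}(G_{22}J_h')=-k_h+O(n^{-1}). \tag{13}$$
*In samples F and I, $G_{nn}=-\beta+O(n^{-1/2})$, and for regular $\theta$,*
$$E\langle G_{22}\iota,T(\theta)G_{22}\iota\rangle=\beta^2\int\theta\,(I-\mathcal K)^{-1}\psi+O(n^{-1}). \tag{14}$$

**Proof:** For deterministic self-adjoint $M$, define the linear map $\mathcal S[M]=E\,WMW$. Its diagonal blocks are
$$\mathcal S_1[M_{22}]=\frac1n\sum_h\operatorname{tr}(M_{22}J_h')\Lambda_h,\qquad \mathcal S_2[M_{11}]=T\big(n^{-1}\operatorname{tr}(\Lambda M_{11})\big).$$
Its upper off-diagonal block is $n^{-1}\sum_h\Lambda_hM_{12}J_h$, of norm at most $C\|M\|/n$. By (4) and (12), $\mathcal S[G]=\mathcal S[EG]+O(n^{-1})$.

The symmetry $Z\mapsto-Z$ shows that $EG=\operatorname{diag}(A,-B)$, and Lemma 1 gives $A,B\ge0$. Integration by parts gives $E\,WG=-E\,\mathcal S[G]G$. Taking expectations in $LG=I$, we obtain
$$(Q+\mathcal S_1[B])A=I+O(n^{-1}),\qquad(\eta I+\mathcal S_2[A])B=I+O(n^{-1}). \tag{15}$$

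The first equation implies $A\ge cI$. So $\tilde g=\eta+n^{-1}\operatorname{tr}(\Lambda A)$ is regular and bounded below. The second gives $B=T(\tilde g)^{-1}+O(n^{-1})$.

We have $\|\mathcal S_1[M]\|\le C\|M\|_1/n$, and $\mathcal S_1[T(v)]=\int\Lambda v+O(n^{-1})$ for regular $v$. Hence (9) and (15) give $A=A_{\tilde g}+O(n^{-1})$, and so $\tilde g=\Psi(\tilde g)+O(n^{-1})$.

Lemma 2 and the contraction principle now provide a solution $g=\tilde g+O(n^{-1})$. It is regular by (4). It is unique by Lemma 2, because any two solutions lie in a common set $\{\|\log g\|_\infty\le M\}$. Thus $A=A_g+O(n^{-1})$ and $B=T(g)^{-1}+O(n^{-1})$. Together with (9) and (12), this proves (13) and the claim about $G_{nn}$.

For (14), let $U=\operatorname{diag}(0,T(\theta))$ and $V=GUG$. By symmetry, $EV=\operatorname{diag}(V_1,V_2)$. We have $LV=UG$ and $E\,WV=-E(\mathcal S[G]V+\mathcal S[V]G)$. Using (12) and (15),
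$$V_1=A\,\mathcal S_1[V_2]\,A+O(n^{-1}),\qquad V_2=B\,T(v)\,B+O(n^{-1}),$$
where $v=\theta+n^{-1}\operatorname{tr}(\Lambda V_1)$ is regular. By (9), $\mathcal S_1[V_2]=\int\Lambda v/g^2+O(n^{-1})$. Therefore $v=\theta+\dot\Psi_gv+O(n^{-1})$, and Lemma 2 gives $v=(I-\dot\Psi_g)^{-1}\theta+O(n^{-1})$.

The left side of (14) is $\langle\iota,V_2\iota\rangle$. Apply (10) and the duality between $\dot\Psi_g$ and $\mathcal K$. QED.

The responses $y$ are not independent of $G$. The next lemma shows that, for second moments, they can be replaced by an independent copy of the residuals from $\rho_*$. Put $a=\Gamma_\mu^{1/2}\rho_*'u$ and $\theta=\langle u,\Xi u\rangle$.

**Lemma 4** *Let $v=(v_1,v_2)$ be deterministic with $\|v\|\le1$, and let $\gamma=(\gamma_1,\gamma_2)=Gv$. Then $\langle\gamma_2,y\rangle-\sqrt n\langle v_1,a\rangle=O(1)$. If $v=(0,\iota)$, then also*
$$E\langle\gamma_2,y\rangle^2=E\langle\gamma_2,T(\theta)\gamma_2\rangle+O(n^{-1/2}).$$

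**Proof:** By Definition 3, $a=A_g\sum_hk_h\Gamma_\mu^{-1/2}\Gamma_{h+1}'u$, so $\|a\|\le C$. Let $\xi=y-\sqrt nZ'a$, that is, $\xi_t=\langle u,x_t^+-\rho_*x_t\rangle$. Its covariance is $T(\theta)$, and $\theta$ is regular. Moreover,
$$E\,\xi_sz_t=n^{-1/2}\sum_h(J_h)_{st}\,c_h,\qquad c_h=\Gamma_\mu^{-1/2}\Gamma_{h+1}'u-\Lambda_h'a,\qquad\|c_h\|\le Cr^{|h|}.$$
The formula for $a$ gives
$$\sum_hk_hc_h=A_g^{-1}a-D_ga=Qa. \tag{16}$$
The identity $\langle\gamma,L(a,0)\rangle=\langle v_1,a\rangle$ gives
$$\langle\gamma_2,y\rangle-\sqrt n\langle v_1,a\rangle=\langle\gamma_2,\xi\rangle-\sqrt n\langle\gamma_1,Qa\rangle. \tag{17}$$

Expand $\xi=\sum\zeta_i\xi^i$ and $W=\sum\zeta_iW^i$ in common independent standard normals. Put $F_i=\langle\gamma_2,\xi^i\rangle$, so that $\partial_iF_j=-\langle\xi^j,(GW^i\gamma)_2\rangle$. Define the $N\times N$ matrix
$$M=\sum_i(GW^i\gamma)_2\otimes\xi^i=n^{-1/2}\sum_h\Big[(G_{21}c_h)\otimes(J_h\gamma_2)+\langle\gamma_1,c_h\rangle G_{22}J_h'\Big].$$
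Then $\sum_i\partial_iF_i=-\operatorname{tr}M$ and $\sum_{i,j}\partial_iF_j\,\partial_jF_i=\operatorname{tr}M^2$.

The rank-one terms in $M$ have total trace norm $O(n^{-1/2})$. So (13) and (16) give
$$\operatorname{tr}M=-\sqrt n\langle\gamma_1,Qa\rangle+O(n^{-1/2}).$$
Since $\langle\gamma_2,\xi\rangle=\Delta-\operatorname{tr}M$, expression (17) equals $\Delta+O(n^{-1/2})$.

Next, $\sum F_i^2=\langle\gamma_2,T(\theta)\gamma_2\rangle=O(1)$ and $\sum(\partial_iF_j)^2\le C\|G\|^2\langle\gamma,\mathcal S[I]\gamma\rangle=O(1)$. By (11), $\Delta=O(1)$. This is the first claim.

If $v=(0,\iota)$, then $\langle\gamma_1,c_h\rangle=\langle G_{12}\iota,c_h\rangle$ has mean zero by symmetry. By (12) it is $O(n^{-1/2}r^{|h|})$. Hence $|\operatorname{tr}M^2|\le\|M\|_2^2=O(n^{-1})$, and the identity in (11) gives the second claim. QED.

We can now prove Theorem 1. The statements about $g$ and $\mathcal K$ are in Lemmas 2 and 3. Part (a) follows from (7) and Lemma 4, applied in sample 0 to the vector $(P^{1/2}v,0)$ with $\|v\|\le1$.

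For (b) and (c), equation (8) and Lemma 3 give $G_{nn}^{-2}=\beta^{-2}+O(n^{-1/2})$. Lemma 4 and (14) then yield
$$E\langle u,x_n^+-\hat\rho x_n\rangle^2=\int\theta\,(I-\mathcal K)^{-1}\psi+O(n^{-1/2})=\langle u,\Omega(\psi)u\rangle+O(n^{-1/2}).$$
The general case follows by homogeneity in $u$. QED.

The proof also shows that
$$E\langle u,x_n^+-\hat\rho x_n\rangle^4\le C\langle u,\Gamma u\rangle^2. \tag{18}$$

## 5.2 Proof of Theorem 2

Constants may now depend on the process. Note that $0<\mu\le\alpha+n^{-1}\operatorname{tr}\Gamma\to0$. We first treat the range not covered by Theorem 1.

**Lemma 5** *Along any subsequence on which $\nu_n\to1$, both risks in Theorem 2 are eventually bounded away from zero.*

**Proof:** Let $X$ have columns $f_0,\dots,f_{n-1}$. Put $x=X'e_1$ and $y_t=\langle e_1,f_{t+1}\rangle$. Let $\mathcal G$ be the $\sigma$-field generated by the coordinates $j\ge2$ of $f_0,\dots,f_n$.

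Split the indices $j\ge2$ into those with $\lambda_j\ge\mu$ and the rest. Mark the corresponding parts of vectors and operators by $+$ and $-$. Define
$$M_-=X_-'X_-+n\alpha I,\qquad M_0=X_+'X_++M_- .$$

By (2), the first group has $n+o(n)$ indices, and $E\operatorname{tr}M_-=o(n^2\mu)$. So all but $n/10$ eigenvalues of $M_-$ are $o_P(n\mu)$. Apply (5) to $Z'$ on the span of $\lceil0.9n\rceil$ eigenvectors from the first group. It shows that, with probability tending to one, at least $0.9n$ eigenvalues of $M_0$ exceed $cn\mu$.

By the singular value inequality $s_{i+j-1}(AB)\le s_i(A)s_j(B)$, there is a $\mathcal G$-measurable orthogonal projection $\Pi$ of rank at least $3n/4$ with $\|\Pi M_-M_0^{-1}\|=o_P(1)$.

Write $\hat w=\hat\rho'e_1=X(X'X+n\alpha I)^{-1}y$, $w=\rho'e_1$ and $\hat b=\langle\hat w,e_1\rangle$. Then
$$y-\hat bx=X_+'\hat w_++M_-M_0^{-1}(y-\hat bx).$$
Consequently,
$$\|\Pi(y-\hat bx-X_+'w_+)\|\le\sqrt{2n}\,\|Z\|\,\|\Gamma^{1/2}(\hat w-w)_+\|+o_P(\sqrt n)(1+|\hat b|). \tag{19}$$

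Given $\mathcal G$, the first coordinates of $f_0,\dots,f_n$ are Gaussian with covariance between $\kappa^{-1}\lambda_1I$ and $\kappa\lambda_1I$. For fixed $b$, the conditional mean of $\|\Pi(y-bx-X_+'w_+)\|^2$ is therefore at least
$$\kappa^{-1}\lambda_1\operatorname{tr}\big\{\Pi\big[(1+b^2)I-b(J_1+J_1')\big]\big\}\ge\kappa^{-1}\lambda_1(1+b^2)n/2 .$$
Here we used $\operatorname{tr}J_1=0$ and $\operatorname{rank}(I-\Pi)\le n/4$.

This squared norm is a quadratic polynomial in $b$. Its three coefficients differ from their conditional means by $O_P(\sqrt n)$. So, with probability tending to one, it exceeds $cn(1+b^2)$ for all $b$ simultaneously. By (19), $\|\Gamma^{1/2}(\hat w-w)_+\|\ge c$. Hence
$$\inf_b\|\hat\rho-\rho-bI\|_{\Gamma,2}\ge c\quad\text{with probability tending to one.} \tag{20}$$
This proves the claim for the estimator.

For the forecast, condition on $f_0,\dots,f_{n-1}$. Then $\hat\rho-\rho=A+\varepsilon_n\otimes v$ and $f_n=m+\varepsilon_n$, with $A,v,m$ fixed. Put $b=\langle v,m\rangle$.

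The part of $(\hat\rho-\rho)f_n$ that is odd in $\varepsilon_n$ is $(A+bI)\varepsilon_n$. The even part is $Am+\langle v,\varepsilon_n\rangle\varepsilon_n$, whose variance is at least $\langle v,C_\varepsilon v\rangle\operatorname{tr}C_\varepsilon$. Adding the two contributions,
$$E\|(\hat\rho-\rho)f_n\|^2\ge E\|(\hat\rho-\rho+bI)C_\varepsilon^{1/2}\|_2^2 .$$
Now use $C_\varepsilon\ge(1-r^2)\Gamma$ and (20). QED.

By Lemma 5, it remains to consider subsequences on which $\nu_n$ is bounded away from one. By Theorem 1, the two risks equal $\operatorname{tr}\Omega(\psi)-\operatorname{tr}C_\varepsilon+o(1)$. Here $\psi=1$ for the estimator and $\psi=|\varphi|^2$ for the forecast.

The terms with $m=0$, after subtracting $\operatorname{tr}C_\varepsilon$, are respectively
$$\|\rho_*-\rho\|_{\Gamma,2}^2\qquad\text{and}\qquad E\|d_{t+1}-\rho_*d_t-\varepsilon_{t+1}\|^2. \tag{21}$$
The other terms sum to a quantity between $c\nu$ and $C\nu$. This follows from Lemma 2, from $c\le\psi\le C$, and from $\operatorname{tr}C_\varepsilon\le\int\operatorname{tr}\Xi\le C$. So (A) is necessary in both parts. Given (A), consistency means that the relevant expression in (21) tends to zero.

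Assume (A). We have $A_g-I=-A_g(D_g-P)$, and both $\Lambda(\omega)$ and $D_g-P$ have squared Hilbert–Schmidt norm at most $Cn\nu$. So (3) gives
$$g(\omega)=\eta+n^{-1}\operatorname{tr}\Lambda(\omega)+O(\nu)=1+2\sum_{h\ge1}\tau_{n,h}\cos h\omega+O(\nu).$$
As $\tau_{n,h}=n^{-1}\operatorname{tr}(K^hP)$, we have $|\tau_{n,h}|\le r^h$. Pass to a further subsequence on which each $\tau_{n,h}$ has a limit $\tau_h$. Then $g\to g_\infty$ uniformly, and the filters converge. It suffices to prove the theorem along such subsequences, where (B) means $g_\infty=1$.

The operator $\rho_*$ minimizes $E\|d_{t+1}-Ad_t\|^2+\mu e^{\int\log g}\|A\|_2^2$ over Hilbert–Schmidt $A$. The coefficient of the penalty tends to zero, and $|\varphi|^2/|\varphi_\infty|^2\to1$ uniformly. Hence
$$E\|d_{t+1}-\rho_*d_t\|^2\to\inf_AE\|d^\infty_{t+1}-Ad^\infty_t\|^2, \tag{22}$$
where $d^\infty$ is the series filtered by $\varphi_\infty$.

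**Sufficiency.** If $g_\infty=1$, then $d^\infty=f$, and the limit in (22) is $\operatorname{tr}C_\varepsilon$. Since $|\varphi|^2\to1$ uniformly, both expressions in (21) tend to zero.

If $\rho=bI$, then $g_\infty$ is a convex combination of $1$ and $s_b$. So $\varphi_\infty(z)=(1-bz)/(1-qz)$ for some $|q|<1$. Then $d^\infty_{t+1}=qd^\infty_t+\varepsilon_{t+1}$, and the limit in (22) is again $\operatorname{tr}C_\varepsilon$. The forecast is therefore consistent.

**Necessity in (b).** Since $S\ge\kappa^{-1}\Gamma$, the second expression in (21) is at least
$$\kappa^{-1}\Big(\|\rho+\varphi_1I-\rho_*\|_{\Gamma,2}^2+\sum_{h\ge2}\|\varphi_hI-\varphi_{h-1}\rho_*\|_{\Gamma,2}^2\Big).$$
If this tends to zero, the limiting coefficients satisfy $\varphi_hI=\varphi_{h-1}(\rho+\varphi_1I)$ for all $h\ge2$. Unless $\rho$ is a multiple of the identity, this forces $\varphi_{h-1}=0$ for all $h\ge2$. Then $g_\infty$ is constant, and it equals its mean, which is one.

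**Necessity in (a).** Suppose that $\|\rho_*-\rho\|_{\Gamma,2}\to0$. By Definition 3, $\int(e^{i\omega}I-\rho_*)S/g=\mu\rho_*$. Multiply on the right by $\Gamma^{1/2}$, which has dense range, and pass to the limit. If $k_h$ now denotes the Fourier coefficients of $1/g_\infty$, we get
$$0=\int(e^{i\omega}I-\rho)S/g_\infty=\sum_{h\ge1}k_h\,E\,\varepsilon_{t+1-h}\otimes f_t .$$

The adjoint of the right side is $\Gamma^{1/2}\big(\sum_{h\ge1}k_hK^{h-1}\big)(I-KK')\Gamma^{1/2}$. Since $\Gamma$ is injective and $I-KK'$ is invertible, $\sum_{h\ge1}k_hK^{h-1}=0$.

Multiplying by $KP$ and taking traces gives $\sum_{h\ge1}k_h\tau_{n,h}=0$ for each $n$. Hence $\sum_{h\ge1}k_h\tau_h=0$. Parseval's identity for $g_\infty$ and $1/g_\infty$ now gives
$$1=k_0+2\sum_{h\ge1}k_h\tau_h=\int1/g_\infty .$$
Since also $\int g_\infty=1$, equality holds in Jensen's inequality, and $g_\infty=1$. QED.

## 5.3 Proof of Theorem 3

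The curves $f_0,\dots,f_{n-1}$ are almost surely linearly independent. So $\hat F\hat\Gamma^{-1}\hat F'=n^{-1}\sum_{t=1}^nf_t\otimes f_t$, which proves the first claim.

This operator converges to $\Gamma$ in norm by the ergodic theorem. Let $\Pi_k$ project on $e_1,\dots,e_k$. Under either condition on $k$, $(\hat\Pi_k-\Pi_k)e_j\to0$ in probability for each fixed $j$.

By (18), $E\langle e_j,\hat\rho x_n\rangle^4\le C\lambda_j^2$ in samples F and I. Split $\hat\rho x_n$ into its first $J$ coordinates and the remainder, and apply Hölder's inequality to the first part. This gives
$$\limsup_nE\|(\hat\Pi_k-\Pi_k)\hat\rho x_n\|^2\le C\sum_{j>J}\lambda_j .$$
As $J$ is arbitrary, $\hat\Pi_k$ may be replaced by $\Pi_k$. Finally,
$$\|x_n^+-\Pi_k\hat\rho x_n\|^2=\|\Pi_k(x_n^+-\hat\rho x_n)\|^2+\|(I-\Pi_k)x_n^+\|^2,$$
and Theorem 1 gives the formulas. When $k\to\infty$, they differ from the full-rank risks by $o(1)$, so the last claim follows from Theorem 2. QED.

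## 5.4 Proof of Theorem 4

Here $\eta=0$. Riemann sums give $\mu\asymp n^{-a}$ and
$$1-\nu_n\to\frac{\int_0^\infty x^a(1+x^a)^{-2}\,dx}{\int_0^\infty(1+x^a)^{-1}\,dx}=\frac1a .$$
So Theorem 1 applies. Also $|b|\le r$, since $\langle e_j,Ke_j\rangle=\langle e_j,\rho e_j\rangle\to b$.

For $h\ge1$, $\Lambda_h-b^hP=P^{1/2}(K^h-b^hI)P^{1/2}$. Let $\Pi$ project on the $e_j$ with $\epsilon n\le j\le n/\epsilon$. These eigenvalues are comparable and $\rho^h-b^hI$ is compact. Therefore
$$\|\Pi(K^h-b^hI)\Pi\|\le C_\epsilon\|(\rho^h-b^hI)\Pi\|\to0 .$$
The other blocks of $\Lambda_h-b^hP$ have trace norm at most $C\sqrt{n\operatorname{tr}((I-\Pi)P)}$. For small $\epsilon$ this is an arbitrarily small multiple of $n$. With (4), we conclude that
$$\sup_\omega\|\Lambda(\omega)-s_b(\omega)P\|_1=o(n).$$

It follows that $\|A_{s_b}-I\|_1=o(n)$ and $\Psi(s_b)=s_b+o(1)$. By Lemma 2, $g\to s_b$ uniformly. Hence $\varphi(z)\to1-bz$ and $\|A_g-I\|_1=o(n)$.

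So $\mathcal K$ converges in norm to the operator $\psi\mapsto(1-1/a)\,s_b^{-1}\int s_b\psi$. The limit of $|\varphi|^2$ is proportional to $1/s_b$, which is an eigenfunction of this operator with eigenvalue $1-1/a$. Thus $(I-\mathcal K)^{-1}|\varphi|^2=a|\varphi|^2+o(1)$ uniformly.

Theorem 1(b) and (22), whose proof used only $\mu\to0$ and the uniform convergence of $g$, complete the argument. QED.
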